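\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{TheoPrinc}{Theorem}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Defi}{Definition}[section]
\newtheorem{Rema}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Null controllability of the parabolic spherical Grushin equation from moving regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic Grushin equation on $\Sp$ when the control region depends on time, that is, when it is an open set $Q\subset(0,T)\times\Sp$. We give a necessary and sufficient condition for null controllability by controls compactly supported in $Q$. Let $t_*$ be the supremum of the times at which the region meets every meridian. The condition is that, for every integer $k\ge0$, the image of $Q\cap\{t<t_*\}$ under $(t,x_1,x_2,x_3)\mapsto e^{(2k+1)t}(x_1+ix_2)$ surrounds the closed unit disc. We assume that the region is nonempty at arbitrarily small times. For necessity we also assume that at time $t_*$ it separates no point of the equator from the poles, which is automatic if it avoids the equator.

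Two effects of the motion follow, both valid for arbitrary $L^2$ controls. A continuously moving closed cap that avoids the poles never gives null controllability, whatever its speed. For a slit polar cap in uniform rotation we compute the minimal time: it can be set by any of the transverse modes, and it is infinite at a sequence of resonant speeds. For rotation-invariant regions we also identify all the initial data that compactly supported controls can steer to zero.

The positive statement rests on a separation of the spectral bands and an iteration on the band index. The negative statement rests on a backward uniqueness property along meridians.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s.intro}

The heat equation on a compact connected Riemannian manifold is null controllable from every nonempty open set and in every time \cite{LR}. For Grushin-type equations the answer depends on the time and on the shape of the control region. Moving the region is a known way to recover controllability for other equations, for instance in viscoelasticity \cite{CRZ}, and geometric conditions on moving supports have been found for hypoelliptic quadratic equations \cite{BEP}. Here we ask which moving regions control the Grushin equation on the sphere.

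\subsection{Known results for fixed control regions}

For the operator $\partial_x^2+x^2\partial_y^2$ on a rectangle, Beauchard, Cannarsa and Guglielmi \cite{BCG} discovered that control from a strip at distance $a>0$ from $\{x=0\}$ requires a positive time. The exact value $a^2/2$ was obtained in \cite{BMM,BDE}. It is also shown in \cite{BMM} that sufficiently regular data can be controlled sooner. Koenig \cite{Koenig} related the equation to inequalities on complex polynomials, and deduced that a region missing a horizontal strip never suffices. Duprez and Koenig \cite{DK}, then Dard\'e, Koenig and Royer \cite{DKR}, found the minimal time for classes of non-rectangular regions. Obstructions on surfaces are given by Vanlaere \cite{Vanlaere}.

Our starting point is the following theorem on the sphere, where $x$ denotes the latitude.

\medskip
\noindent\textbf{Theorem} (Tamekue \cite{Tamekue})\textbf{.} \emph{Let $0<a<b<\pi/2$. The spherical Grushin equation is null controllable from the two crowns $\{a<|x|<b\}$ in large time, and its minimal time is at least $\log(1/\cos a)$.}
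\medskip

This lower bound is now known to be sharp. Boulard, Hayat and Tr\'elat \cite{BHT} compute the minimal time on closed almost-Riemannian surfaces that are analytic near their singular circles, when the uncontrolled collars around these circles are thin. In \cite[Section 2.3]{BHT} they also report that the value $\log(1/\cos a)$, with failure at the critical time, has been proved for a single crown. We know the latter result (Theorem 2.6 of their reference [34]) through their account.

All these works treat a region that does not move, and their thresholds are determined by the lowest transverse mode. We know of no earlier characterization of the moving regions that control a Grushin equation.

\subsection{Setting, main results and strategy of proofs}

Write the points of $\Sp$ as $(x_1,x_2,x_3)=(\cos x\cos y,\cos x\sin y,\sin x)$. Let $\mu$ be the area measure and $\cE=\{x_3=0\}$ the equator. With $X=x_2\partial_{x_3}-x_3\partial_{x_2}$ and $Y=x_1\partial_{x_3}-x_3\partial_{x_1}$, the spherical Grushin operator is
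\[
\cL=X^2+Y^2=\Delta_{\Sp}-\partial_y^2=\frac1{\cos x}\partial_x(\cos x\,\partial_x)+\tan^2x\,\partial_y^2 .
\]
The Agmon distance from the latitude $x$ to the equator is $A(x)=\log(1/\cos x)$. For $T>0$ and $f_0\in L^2(\Sp,\mu)$ we consider
\begin{equation}\label{eq.control}
\begin{cases}
\partial_tf-\cL f=u&\text{in }(0,T)\times\Sp,\\
f|_{t=0}=f_0&\text{in }\Sp .
\end{cases}
\end{equation}
Functions are complex-valued, and $\NN$ contains $0$.

\begin{Defi}
The datum $f_0$ is \emph{null controllable from} a measurable set $K\subset[0,T]\times\Sp$ if $f(T)=0$ for some $u\in L^2$ that vanishes outside $K$. It is \emph{null controllable from inside} an open set $Q\subset(0,T)\times\Sp$ if it is null controllable from some compact subset of $Q$. We use the same words for the system \eqref{eq.control} when they apply to every $f_0$.
\end{Defi}

A \emph{meridian} is a closed half great circle joining the two poles. We call a subset of $\Sp$ \emph{complete} if it meets every meridian. Given an open set $Q\subset(0,T)\times\Sp$, let $\omega(t)=\{p:(t,p)\in Q\}$ be the control region at time $t\in[0,T]$, and put
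\[
t_*=\sup\{t:\omega(t)\text{ is complete}\},\qquad\sup\emptyset=0 .
\]
The times at which $\omega(t)$ is complete form an open set, so $\omega(t_*)$ misses some meridian. For $k\in\NN$ define
\begin{equation}\label{eq.zk}
z_k(t,p)=e^{(2k+1)t}(x_1+ix_2)=e^{(2k+1)t-A(x)+iy},\qquad D_k=z_k\big(Q\cap\{t<t_*\}\big).
\end{equation}
Each $z_k:\RR\times\Sp\to\CC$ is a submersion, so $D_k$ is open. Finally, let
\[
\rho_k=\sup\big\{\operatorname{dist}(0,\Gamma):\ \Gamma\subset D_k\setminus\{0\}\text{ a closed curve with nonzero index about }0\big\}.
\]
Thus $\rho_k>1$ means that $D_k$ surrounds the closed unit disc.

\begin{TheoPrinc}\label{T1}
Let $Q\subset(0,T)\times\Sp$ be open, with $\omega(t)\ne\emptyset$ for arbitrarily small $t>0$. Assume that
\begin{equation}\label{eq.E}
\text{$\cE\setminus\omega(t_*)$ lies in the connected component of $\Sp\setminus\omega(t_*)$ containing the poles.}\tag{E}
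\end{equation}
Then \eqref{eq.control} is null controllable from inside $Q$ if and only if
\[
\rho_k>1\qquad\text{for every }k\in\NN .
\]
The condition is sufficient even without \eqref{eq.E}.
\end{TheoPrinc}

Nothing is assumed on the regularity or the connectedness of $Q$, or on the continuity of the motion. Hypothesis \eqref{eq.E} concerns a single time. It holds if $Q$ avoids the equator, as in the theorem of \cite{Tamekue} quoted above. It also holds if $\Sp\setminus\omega(t_*)$ is connected, in particular if $t_*\in\{0,T\}$.

The role of $t_*$ comes from the next result. We write $K_t$ for the slice of $K$ at time $t$.

\begin{TheoPrinc}\label{T2}
Let $K\subset[0,T]\times\Sp$ be compact and let $t_1\in[0,T]$. Assume that $K_t$ is not complete for any $t\in[t_1,T]$. Let $f$ solve \eqref{eq.control}, with $u=0$ outside $K$ and $f(T)=0$. Then, for every $t\in[t_1,T]$, $f(t)$ vanishes on the component of $\Sp\setminus K_t$ containing the poles.
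\end{TheoPrinc}

For example, a closed spherical cap that avoids the poles misses the meridian opposite to its centre. If such a cap moves continuously during $[0,T]$, only data that vanish near the poles can be steered to zero, however fast the cap sweeps the sphere.

For regions in uniform rotation, Theorem \ref{T1} becomes a formula. For $O\subset\Sp$ and $c\in\RR$, set
\begin{equation}\label{eq.Tk}
T_k(O,c)=\frac1{2k+1}\,\sup_{y_0}\ \inf\Big\{A(x):\ |x|<\frac\pi2,\ \Big(x,\,y_0-\frac{cA(x)}{2k+1}\Big)\in O\Big\},
\end{equation}
with $\inf\emptyset=+\infty$.

\begin{TheoPrinc}\label{T3}
Let $\omega\subset\Sp$ be open and nonempty, let $c\in\RR$, and let $\omega(t)$, $0<t<T$, be the image of $\omega$ under the rotation $y\mapsto y+ct$.
\begin{enumerate}
\item The system is null controllable from inside $Q$ if and only if $\omega$ is complete and $T>T_k(\omega,c)$ for all $k$. If $\omega$ is complete, then $T_k(\omega,c)\to0$ as $k\to\infty$.
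\item If the system is null controllable from $Q$, then $\overline\omega$ is complete and $T\ge T_k(\overline\omega,c)$ for all $k$.
\item Let $0<a<\pi/2$, $0<\delta<\pi$ and $\theta>0$, and let $\omega$ be the slit cap
\[
\omega=\{a<x<\pi/2,\ \ y+\theta A(x)\notin[-\delta,\delta]+2\pi\ZZ\}.
\]
The infimum of the times $T$ of null controllability, from $Q$ or from inside $Q$, is
\begin{equation}\label{eq.slit}
T_{\min}(c)=\max_{k\in\NN}\Big(\frac{\log(1/\cos a)}{2k+1}+\frac{2\delta}{|c-(2k+1)\theta|}\Big).
\end{equation}
It is infinite exactly when $c\in\{\theta,3\theta,5\theta,\dots\}$.
\end{enumerate}
\end{TheoPrinc}

Our last result describes the controllable data when the system itself may fail to be null controllable. Let $W_{n,k}$ be the normalized spherical harmonic of order $n\in\ZZ$ and degree $|n|+k$, and put
\[
r_k(f_0)=\limsup_{|n|\to\infty}|\langle f_0,W_{n,k}\rangle|^{1/|n|}\in[0,1].
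\]

\begin{TheoPrinc}\label{T4}
Let $Q\subset(0,T)\times\Sp$ be open, nonempty and invariant under the rotations about the polar axis. A datum $f_0$ is null controllable from inside $Q$ if and only if $r_k(f_0)<\sup_Q|z_k|$ for every $k\in\NN$. For the fixed crown $\{a<x<b\}$, or the two fixed crowns $\{a<|x|<b\}$, with $0\le a<b\le\pi/2$, this reads
\[
r_k(f_0)<e^{(2k+1)T}\cos a\qquad\text{for every }k\in\NN .
\]
\end{TheoPrinc}

The proofs use the decomposition of the spectrum of $\cL$ into bands indexed by $k$. In the $k$-th band, adjoint solutions are built from holomorphic and antiholomorphic functions of $z_k$, and the curves in $D_k$ enter through the maximum principle. There are two difficulties.
\begin{enumerate}
\item We observe only the sum of all the bands. Differential operators separate finitely many of them, at a cost $N^{CN}$ for $N$ bands. Near a time at which $\omega(t)$ is complete, the dissipation of the high bands beats this cost.
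\item We must show that what the control does after $t_*$ does not help. This is the purpose of Theorem \ref{T2}, which we obtain by interpolating the moment identities in two complex variables.
\end{enumerate}

Several ingredients are borrowed. The complex variable attached to the lowest band is due to Koenig \cite{Koenig}; see also \cite{DK,DKR}. Null controllable states of the half-heat equation, which models that band, are studied by complex analysis in \cite{HK}. Splitting into slow and fast transverse components, and varying the transverse variable at fixed complex phase, are both used in \cite{BHT}. Our iteration adapts that of Lebeau and Robbiano \cite{LR}, with the band index in place of the frequency. Lemma \ref{L.carlson} is a variant of the classical theorems of Carlson and Cartwright \cite{Boas}.

\subsection{Comments and open questions}

When $c=0$ we have $T_k=T_0/(2k+1)$, so only the lowest band matters. For one or two crowns, Theorem \ref{T3} then gives null controllability for $T>\log(1/\cos a)$ and failure for $T<\log(1/\cos a)$. This contains the theorem of \cite{Tamekue} and the sharp value recalled above. When the region moves, no band can be left out: at the speed $c=(2k+1)\theta$, the $k$-th term is the only infinite one in \eqref{eq.slit}. Motion can also help, since $T_{\min}(c)$ decreases from $T_{\min}(0)$ to $\log(1/\cos a)$ as $c$ goes from $0$ to $-\infty$. In the rotating frame, Theorem \ref{T3} is a statement on $\partial_t-\cL-c\,\partial_y$ with a fixed region.

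\begin{Rema}
It is not enough that every $z_k(Q)$ surround the unit disc. Take $0<a<b<\pi/2$, $t_0>2+A(b)$, $T>t_0+2$, and
\[
Q=\{a<x<b,\ |t-t_0-\cos y|<1/2\}.
\]
For $a<x<b$ and every $k$, the curve $y\mapsto z_k(t_0+\cos y,x,y)$ surrounds the closed unit disc. But $\overline Q$ has no complete slice, and its slice at $t=0$ is empty. By Theorem \ref{T2}, no nonzero datum is null controllable from $Q$.
\end{Rema}

Our equivalences are for controls compactly supported in $Q$. For general controls in $L^2(Q)$ we have the sufficient condition on $Q$, and necessary conditions on $\overline Q$ (Theorem \ref{T2} and Lemma \ref{L.cauchy}). These determine the minimal time in \eqref{eq.slit}, but they do not decide the borderline cases. We also leave open the characterization when \eqref{eq.E} fails, or when $Q$ is empty during an initial time interval.

\subsection{Structure of the paper}

Section \ref{s.prelim} introduces the bands and the duality. Section \ref{s.back} proves Theorem \ref{T2}. Section \ref{s.obs} contains the observability estimates. Theorems \ref{T1}, \ref{T3} and \ref{T4} are proved in Section \ref{s.proof}.

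\section{Well-posedness, Fourier decomposition and strategy for the proof}\label{s.prelim}

\subsection{Well-posedness and local properties of solutions}

The norm of $L^2(\Sp,\mu)$ is denoted by $\|\cdot\|$. The operator $-\cL$ is self-adjoint and nonnegative, so \eqref{eq.control} has a unique mild solution $f\in C([0,T];L^2)$; see \cite[Section 2]{Tamekue}. For smooth $g$ and $0\le s<s'\le T$,
\begin{equation}\label{eq.green}
\Big[\int_{\Sp}fg\,d\mu\Big]_{s}^{s'}=\int_s^{s'}\!\!\int_{\Sp}\big(ug+f\,(\partial_t+\cL)g\big)\,d\mu\,dt .
\end{equation}
The operators $\partial_t\pm\cL$ are hypoelliptic \cite{H67}. Hence, if $K$ and $K'$ are compact and $K$ lies in the interior of $K'$, the solutions of $(\partial_t+\cL)g=0$ satisfy
\begin{equation}\label{eq.hypo}
\sup_K|g|\le C\|g\|_{L^2(K')}.
\end{equation}

\begin{Lem}\label{L.uc}
Let $J$ be an open interval and $V\subset\Sp$ a connected open set. If $(\partial_t-\cL)f=0$ in $J\times V$, and $f=0$ in $J\times V_0$ for some nonempty open $V_0\subset V$, then $f=0$ in $J\times V$.
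\end{Lem}

\begin{proof}
Off the equator the equation is parabolic with analytic coefficients, so $f(t,\cdot)$ is analytic in $V\setminus\cE$ \cite{Eidelman}. Let $V_1$ be the largest open subset of $V$ such that $f=0$ in $J\times V_1$. Let $p\in V\cap\overline{V_1}$, and let $B\subset V$ be a small disc centred at $p$. If $p\notin\cE$, analyticity gives $B\subset V_1$.

If $p\in\cE$, analyticity shows that $V_1$ contains one half of $B\setminus\cE$. The hypersurface $\{x=0\}$ is not characteristic. By Holmgren's theorem \cite[Theorem 8.6.5]{H83}, $f$ vanishes near $J\times(B\cap\cE)$, and then on the other half by analyticity. So $V_1$ is open and closed in $V$.
\end{proof}

We also use three classical inequalities \cite{BE}. If $P$ is a polynomial of degree at most $k$ and $J\subset[-1,1]$ is an interval, then
\begin{equation}\label{eq.cheb}
|\text{coefficient of }s^k\text{ in }P|\le(4/|J|)^k\sup_J|P|,\qquad\sup_{[-1,1]}|P|\le(8/|J|)^k\sup_J|P| .
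\end{equation}
If $P$ is a trigonometric polynomial of degree at most $d$ and $J$ is an arc, then
\begin{equation}\label{eq.remez}
\sup|P|\le C_J^{\,d}\sup_J|P| .
\end{equation}

\subsection{Fourier decomposition into bands}

Let $P_k(n,s)=C_k^{(n+1/2)}(s)$ be the Gegenbauer polynomial \cite{Szego}. It is a polynomial in $(n,s)$, of degree $k$ in each variable, and it has the parity of $k$ in $s$. For $n\in\NN$,
\[
W_{n,k}=\gamma_{n,k}^{-1}(x_1+ix_2)^nP_k(n,x_3),\qquad W_{-n,k}=\overline{W_{n,k}},
\]
where
\begin{equation}\label{eq.gamma}
\gamma_{n,k}^2=\frac{2\pi^2\,4^{-n}\,\Gamma(2n+k+1)}{k!\,(n+k+\frac12)\,\Gamma(n+\frac12)^2}\sim c_k\,n^{k-1/2}\qquad(n\to\infty),\quad c_k>0 .
\end{equation}
These functions form an orthonormal basis. With $\ell=|n|+k$, they satisfy $|W_{n,k}|\le(2\ell+1)^{1/2}$ and
\[
-\cL W_{n,k}=\lambda_{n,k}W_{n,k},\qquad\lambda_{n,k}=\ell(\ell+1)-n^2=(2k+1)|n|+k(k+1).
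\]
The \emph{$k$-th band} consists of the modes $(n,k)$, $n\in\ZZ$.

Let $\cS$ be the space of finite sums
\[
g=\sum_{n,k}c_{n,k}\,g_{n,k},\qquad g_{n,k}=e^{\lambda_{n,k}t}W_{n,k}.
\]
They solve the adjoint equation $(\partial_t+\cL)g=0$ on $\RR\times\Sp$. We do not reverse time, so $\|g(t)\|$ is nondecreasing. We write $g_{<N}$ and $g_{\ge N}$ for the parts of $g$ with $k<N$ and $k\ge N$. For $n\ge0$,
\begin{equation}\label{eq.band}
g_{n,k}=\gamma_{n,k}^{-1}\,e^{k(k+1)t}\,z_k^{\,n}\,P_k(n,x_3).
\end{equation}
By \eqref{eq.gamma}, it follows that
\begin{equation}\label{eq.size}
|g_{n,k}|\le C_k(1+|n|)^{k+1}|z_k|^{|n|}\qquad\text{on }[0,T]\times\Sp,\quad n\in\ZZ,
\end{equation}
where $C_k$ depends only on $k$ and $T$.

\begin{Lem}\label{L.smooth}
Let $N\ge4$ and $g\in\cS$, with $g=g_{\ge N}$. If $|c_{n,k}|e^{\lambda_{n,k}s}\le M$ for all $n,k$, then $|g|\le M$ for $t\le s-N^{-1/2}$. The assumption holds with $M=\|g(s)\|$.
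\end{Lem}

\begin{proof}
For $k\ge N$ we have $\lambda_{n,k}\ge k\ell\ge N\ell$. So $|g|\le M\sum_{\ell\ge N}(2\ell+1)^{3/2}e^{-\ell\sqrt N}\le M$.
\end{proof}

\subsection{Strategy for the proof and duality}

By \eqref{eq.green}, $f(T)=0$ if and only if
\begin{equation}\label{eq.moment}
\int_{\Sp}f_0\,g(0)\,d\mu+\int_0^T\!\!\int_{\Sp}ug\,d\mu\,dt=0\qquad\text{for all }g\in\cS .
\end{equation}
By the Riesz representation theorem, $f_0$ is therefore null controllable from $K$ as soon as
\begin{equation}\label{eq.dual}
\Big|\int_{\Sp}f_0\,g(0)\,d\mu\Big|\le C\|g\|_{L^2(K)}\qquad\text{for all }g\in\cS .
\end{equation}
The negative statements will be read off the identities \eqref{eq.moment}, and the positive ones will follow from \eqref{eq.dual}.

\section{Backward uniqueness along a meridian}\label{s.back}

In this section we prove Theorem \ref{T2}. The main step is the following.

\begin{Prop}\label{P.back}
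Let $V$ be an open neighbourhood of a meridian, and let $f$ solve \eqref{eq.control} on $(0,h)$. Assume that $u=0$ in $(0,h)\times V$ and $f(h)=0$ in $V$. Then there is $b<\pi/2$ such that $f(t)=0$ in $\{|x|>b\}$ for all $t\in[0,h]$.
\end{Prop}

We need two lemmas. In the first, it is essential that the constant does not depend on $\tau$.

\begin{Lem}\label{L.carlson}
Let $0<\delta<\pi$ and $B\ge0$. Let $\varphi$ be an entire function such that, for some $M,\tau\ge0$,
\[
|\varphi(z)|\le Me^{\tau(\Re z+1/2)+(\pi-\delta)|\Im z|}\quad(\Re z\ge-\tfrac12),\qquad|\varphi(j)|\le Me^{Bj}\quad(j\in\NN).
\]
Then $|\varphi(\xi)|\le C(\delta,B)\,Me^{(B+1)\xi}$ for all real $\xi\ge0$.
\end{Lem}

\begin{proof}
We may assume that $\xi$ is not an integer. The function
\[
J(\sigma)=\frac1{2\pi i}\int_{\Re z=-1/2}\frac{\pi\,\varphi(z)\,e^{-\sigma z}}{(z-\xi)\sin\pi z}\,dz
\]
is holomorphic in the strip $|\Im\sigma|<\delta$, and $|J(B+1)|\le C(\delta,B)M$. For real $\sigma>\max(\tau,B)$, move the line of integration to $\Re z=j+1/2$ and let $j\to\infty$. This gives
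\[
-J(\sigma)=\frac{\pi\,\varphi(\xi)\,e^{-\sigma\xi}}{\sin\pi\xi}+\sum_{j\ge0}\frac{(-1)^j\varphi(j)\,e^{-\sigma j}}{j-\xi}.
\]
Both sides are holomorphic for $\Re\sigma>B$, $|\Im\sigma|<\delta$, so the identity holds at $\sigma=B+1$. Multiply it by $\sin\pi\xi$ and use $|\sin\pi\xi|\le\pi|j-\xi|$.
\end{proof}

For $(\lambda,n)\in\CC^2$, let $\psi_0(\lambda,n;x)$ and $\psi_1(\lambda,n;x)$ be the solutions of
\begin{equation}\label{eq.ode}
\psi''-\tan x\,\psi'-n^2\tan^2x\,\psi+\lambda\psi=0,\qquad|x|<\pi/2,
\end{equation}
with $(\psi,\psi')(0)=(1,0)$ and $(0,1)$ respectively. They are entire in $(\lambda,n)$. In the variable $x$, $\psi_0$ is even and $\psi_1$ is odd.

\begin{Lem}\label{L.ode}
For $0<b<\pi/2$ there is $C>0$ such that, for $|x|\le b$ and $\iota\in\{0,1\}$,
\[
|\psi_\iota(\lambda,n;x)|\le2\exp\big(C|\Re n|+C(1+|\lambda|+|n|)^{1/2}\big).
\]
\end{Lem}

\begin{proof}
Put $q=\tan x$, $\sigma=(1+|\lambda|+|n|)^{1/2}$, $a_\pm=\psi'\pm nq\psi$ and $a_0=\sigma\psi$. Then $\psi'=(a_++a_-)/2$, and
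\[
a_\pm'=\pm nq\,a_\pm+q\psi'+(\pm nq'-\lambda)\psi,\qquad a_0'=\sigma\psi' .
\]
So $\mathbf a=(a_+,a_-,a_0)$ solves a linear system whose matrix is $\operatorname{diag}(nq,-nq,0)+O(\sigma)$ on $[-b,b]$. Hence $\big|\frac d{dx}|\mathbf a|^2\big|\le C(|\Re n|+\sigma)|\mathbf a|^2$. Since $|\mathbf a(0)|\le2\sigma$, Gronwall's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P.back}]
After a rotation, the meridian is $\{y=\pi\}$. Then $\Sp\setminus V\subset\{|x|\le b,\ |y|\le\pi-\delta\}$ for some $0<b<\pi/2$ and $0<\delta<\pi$. The finite measure
\[
\nu=u\,dt\,d\mu-\delta_{t=h}\otimes f(h)\,d\mu
\]
is supported in $[0,h]\times\{|x|\le b,\ |y|\le\pi-\delta\}$. By \eqref{eq.green},
\begin{equation}\label{eq.nu}
\int g\,d\nu=-\int_{\Sp}f(0)\,g(0)\,d\mu\qquad(g\in\cS).
\end{equation}
For $\iota\in\{0,1\}$ define the entire function
\[
U_\iota(\lambda,n)=\int e^{\lambda t+iny}\,\psi_\iota(\lambda,n;x)\,d\nu ,
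\]
where $y$ is taken in $[-\pi+\delta,\pi-\delta]$. The constants below may depend on $f$, $u$, $h$, $b$ and $\delta$.

\emph{Step 1: the spectrum as a lattice.} Fix $\iota$. For $(\xi,\eta)\in\CC^2$, let $F(\xi,\eta)=U_\iota(\lambda,n)$, where
\begin{equation}\label{eq.param}
\lambda=\big(2\xi+\iota+\tfrac12\big)\big(2\eta+\iota+\tfrac12\big)-\tfrac14,\qquad n=\eta-\xi .
\end{equation}
Suppose that $\xi,\eta\in\NN$, and put $k=2\min(\xi,\eta)+\iota$. Then
\[
\lambda=\big(k+\tfrac12\big)\big(k+\tfrac12+2|n|\big)-\tfrac14=\lambda_{n,k}.
\]
By parity, $e^{iny}\psi_\iota(\lambda,n;x)$ is a multiple of $W_{n,k}$. In particular $\psi_\iota=(\cos x)^{|n|}P(\sin x)$, with $\deg P=k$. Lemma \ref{L.ode} bounds $P$ by $Ce^{C(\xi+\eta)}$ on $[-\sin b,\sin b]$, and \eqref{eq.cheb} extends such a bound to $[-1,1]$. So \eqref{eq.nu} gives
\begin{equation}\label{eq.lattice}
|F(\xi,\eta)|\le Ce^{C(\xi+\eta)}\qquad\text{for }\xi,\eta\in\NN .
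\end{equation}

\emph{Step 2: interpolation.} Let $\eta\ge0$ be real and $\Re\xi\ge-1/2$. On the support of $\nu$,
\[
|e^{\lambda t}|\le e^{C(1+\eta)(1+\Re\xi)},\qquad|e^{iny}|\le e^{(\pi-\delta)|\Im\xi|}.
\]
Moreover $(1+|\lambda|+|n|)^{1/2}\le\varepsilon(1+|\xi|)+C_\varepsilon(1+\eta)$ for every $\varepsilon>0$. Taking $\varepsilon$ small in Lemma \ref{L.ode}, we obtain
\begin{equation}\label{eq.growth}
|F(\xi,\eta)|\le Ce^{C\eta}\exp\Big(C(1+\eta)\big(\Re\xi+\tfrac12\big)+\big(\pi-\tfrac\delta2\big)|\Im\xi|\Big).
\end{equation}
The same estimate holds with the roles of $\xi$ and $\eta$ exchanged.

Apply Lemma \ref{L.carlson} to $F(\cdot,\eta)$, for $\eta\in\NN$, with $M=Ce^{C\eta}$ and $\tau=C(1+\eta)$. This extends \eqref{eq.lattice}, with a larger $C$, to real $\xi\ge0$ and $\eta\in\NN$. Apply it next to $F(\xi,\cdot)$, for real $\xi\ge0$. This extends \eqref{eq.lattice} to all real $\xi,\eta\ge0$.

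For fixed $n\in\ZZ$ and large real $\lambda$, the system \eqref{eq.param} has a solution $\xi,\eta\ge0$ of size $O(\sqrt\lambda)$. Therefore
\begin{equation}\label{eq.subexp}
U_\iota(\lambda,n)=O\big(e^{C\sqrt\lambda}\big)\qquad\text{as }\lambda\to+\infty,\quad n\in\ZZ\text{ fixed}.
\end{equation}

\emph{Step 3: vanishing near the poles.} Let $\Theta=\chi(x)e^{iny}$, with $n\in\ZZ$ and $\chi\in C_c^\infty(\{b<|x|<\pi/2\})$. The eigenvalues of $-\cL$ are integers. For $\lambda\in\NN+\frac12$ we can thus write
\[
(-\cL-\lambda)^{-1}\Theta=G_\lambda(x)e^{iny}.
\]
The coefficients of $\Theta$ in the basis $(W_{n,k})$ decay rapidly, so these functions are smooth and bounded in $C^1(\Sp)$, uniformly in $\lambda$. On $[-b,b]$, $G_\lambda$ solves \eqref{eq.ode}, so it equals $G_\lambda(0)\psi_0+G_\lambda'(0)\psi_1$.

Use \eqref{eq.green} with $g=e^{\lambda t+iny}G_\lambda$, which satisfies $(\partial_t+\cL)g=-e^{\lambda t}\Theta$. We find
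\[
\int_0^he^{\lambda t}\!\int_{\Sp}f(t)\,\Theta\,d\mu\,dt=G_\lambda(0)U_0(\lambda,n)+G_\lambda'(0)U_1(\lambda,n)+\int_{\Sp}f(0)\,G_\lambda e^{iny}\,d\mu .
\]
Put $\phi(t)=e^{t/2}\int f(t)\Theta\,d\mu$. By \eqref{eq.subexp}, the moments $m_j=\int_0^he^{jt}\phi(t)\,dt$ are $O(e^{C\sqrt j})$. So the series $\sum_jm_j\zeta^{-j-1}$ converges for $|\zeta|>1$. It coincides with
\[
\int_0^h\frac{\phi(t)}{\zeta-e^t}\,dt
\]
for large $|\zeta|$, hence on $\{|\zeta|>1\}\setminus[1,e^h]$. This Cauchy integral therefore has no jump across $(1,e^h)$, and so $\phi=0$. As $n$ and $\chi$ are arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Assume $t_1<T$, the other case being trivial. Let $O(t)$ be the component of $\Sp\setminus K_t$ containing the poles. It contains every meridian that misses $K_t$. By compactness, there are times $t_1=s_0<\dots<s_m=T$ and meridians $\mathfrak m_1,\dots,\mathfrak m_m$ such that a fixed neighbourhood of $\mathfrak m_j$ misses $K_t$ for all $t\in[s_{j-1},s_j]$.

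We argue by downward induction on $j$. Suppose that $f(s_j)=0$ on $O(s_j)$, which is true for $j=m$. Then $f(s_j)$ vanishes near $\mathfrak m_j$. By Proposition \ref{P.back}, $f$ vanishes on fixed polar caps during $[s_{j-1},s_j]$.

Let $t\in[s_{j-1},s_j]$, and let $V$ be a connected open set that contains a pole and satisfies $\overline V\subset O(t)$. Then $V\cap K_s=\emptyset$ for $s$ near $t$. Apply Lemma \ref{L.uc} on a short open subinterval of $(s_{j-1},s_j)$ whose closure contains $t$. By continuity in time, $f(t)=0$ on $V$. These sets $V$ cover $O(t)$, which completes the induction.
\end{proof}

\section{Observability estimates for the bands}\label{s.obs}

Let $B(q,r)$ be the closed cube of centre $q$ and half-side $r$ in the coordinates $(t,x,y)$. We call a compact subset of $\RR\times\Sp$ \emph{regular} if it stays away from the equator and the poles.

\subsection{Separation of finitely many bands}

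For $j\in\NN$, set
\[
H_j^\pm=\partial_t-j(j+1)\pm i(2j+1)\partial_y .
\]
These operators preserve $\cS$, and $H_j^\pm$ multiplies $g_{n,k}$ by $\lambda_{n,k}-j(j+1)\mp(2j+1)n$. In particular:
\begin{itemize}
\item $H_k^-$ annihilates $g_{n,k}$ for $n\le0$, and multiplies it by $2(2k+1)n$ for $n>0$;
\item $H_j^+H_j^-$ multiplies $g_{n,k}$ by the integer
\begin{equation}\label{eq.symbol}
(k-j)(k+j+1)(2|n|+k+j+1)(2|n|+k-j).
\end{equation}
\end{itemize}
The integer \eqref{eq.symbol} vanishes if $k=j$. It is nonzero if $k>j$, and also if $k\ne j$ and $|n|>j$.

\begin{Lem}\label{L.sep}
Let $K$ be a regular compact set. There is $C>0$ with the following properties. Let $\Lambda\ge2$ be an integer, let $0<r\le1$, and let $q=(t_q,x_q,y_q)$ satisfy $B(q,r)\subset K$.
\begin{enumerate}
\item If $H$ is a product of at most $2\Lambda$ operators $H_j^\pm$ with $j<\Lambda$, then
\[
\sup_{B(q,r/2)}|Hg|\le(\Lambda/r)^{C\Lambda}\sup_{B(q,r)}|g|\qquad(g\in\cS).
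\]
\item Let $g\in\cS$ with $g=g_{<\Lambda}$, and let $k<\Lambda$. There is a polynomial $F_k(z)=\sum_nb_nz^n$, independent of $q$ and $r$, such that $|b_n|\ge|c_{n,k}|/4$ for $n\ge\Lambda$, and
\[
e^{k(k+1)t_q}\,|F_k(z_k(q))|\le(\Lambda/r)^{C\Lambda}\sup_{B(q,r)}|g| .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
1. On $K$ the adjoint equation is uniformly parabolic, up to time reversal. The interior Schauder estimates \cite{Friedman} give
\[
|\partial_tg(q')|+|\partial_yg(q')|\le C\sigma^{-2}\sup_{B(q',\sigma)}|g|
\]
whenever $B(q',\sigma)\subset K$ and $\sigma\le1$. Take $\sigma=r/(4\Lambda)$ and use nested cubes. Each factor of $H$ then costs at most $C\Lambda^4r^{-2}$.

2. Take $H=H_k^-\prod_{j<\Lambda,\,j\ne k}H_j^+H_j^-$. By \eqref{eq.band} and \eqref{eq.symbol},
\begin{equation}\label{eq.Hg}
Hg=e^{k(k+1)t}\sum_{n\ge1}R(n)\,c_{n,k}\,z_k^{\,n}\,\gamma_{n,k}^{-1}P_k(n,\sin x),
\end{equation}
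where $R(n)$ is an integer, which is nonzero for $n\ge\Lambda$.

Let $\kappa_n$ be the leading coefficient of the polynomial $\gamma_{n,k}^{-1}P_k(n,\cdot)$. By orthogonality,
\[
1=\big\langle\kappa_n(x_1+ix_2)^nx_3^k,\,W_{n,k}\big\rangle\le|\kappa_n|\sqrt{4\pi}.
\]
So $|\kappa_n|\ge1/4$. We set $b_n=R(n)\kappa_nc_{n,k}$ for $n\ge1$, and $b_0=0$.

The function $z_k$ is constant along the curve
\begin{equation}\label{eq.curve}
x\longmapsto\Big(t_q+\frac{A(x)-A(x_q)}{2k+1},\ x,\ y_q\Big).
\end{equation}
There is $c_K>0$ such that this curve stays in $B(q,r/2)$, with $|t-t_q|\le1/(2k+1)$, for $|x-x_q|\le c_Kr$. On this arc, $e^{-k(k+1)t}\le e^{k}e^{-k(k+1)t_q}$. By \eqref{eq.Hg}, the restriction of $e^{-k(k+1)t}Hg$ to the arc is a polynomial in $\sin x$ of degree at most $k$. Its coefficient of order $k$ is $F_k(z_k(q))$. Since $\sin x$ covers an interval of length at least $c'_Kr$, the claim follows from part 1 and \eqref{eq.cheb}.
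\end{proof}

The conjugate of $g$ has coefficients $\overline{c_{-n,k}}$. Applying part 2 to $\overline g$ therefore gives the same information on the modes $n\le-\Lambda$.

\subsection{The high bands}

Suppose that $\omega(t_0)$ is complete. Being open, it meets each meridian at a point off the equator and the poles. By compactness of the circle, there are $\delta>0$, a regular compact set $K\subset Q$, and a function $y\mapsto x(y)$ taking finitely many values, such that
\begin{equation}\label{eq.boxes}
B\big((t_0,x(y),y),\delta\big)\subset K\qquad\text{for all }y .
\end{equation}
In particular, $\omega(t)$ is complete for $|t-t_0|\le\delta$. This is the openness stated in the introduction, and it gives $t_0+\delta<t_*$. For large $k$, the points $\big(t_0+A(x(y))/(2k+1),x(y),y\big)$ lie in $Q\cap\{t<t_*\}$. Their images under $z_k$ fill the circle of radius $e^{(2k+1)t_0}$. Thus
\begin{equation}\label{eq.rholarge}
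\rho_k\ge e^{(2k+1)t_0}\qquad\text{for all large }k .
\end{equation}

\begin{Prop}\label{P.high}
Assume that $\omega(t_0)$ is complete, and let $K$ be as in \eqref{eq.boxes}. There is $N_0$ such that, for all $N\ge N_0$ and $g\in\cS$,
\[
\|g_{\ge N}(t_0-6N^{-1/2})\|\le\sup_K|g|,\qquad\sup_{t\le t_0-7N^{-1/2}}|g_{\ge N}|\le\sup_K|g| .
\]
\end{Prop}

\begin{proof}
The second inequality follows from the first and Lemma \ref{L.smooth}. To prove the first, put
\[
m=\sup_K|g|,\qquad e_N=\|g_{\ge N}(t_0-6N^{-1/2})\|,\qquad h=N^{-1/2},\qquad\Lambda=36N .
\]
We take $N\ge4$ so large that $7h\le\delta$ and $A(x(y))/(2N+1)\le h/2$ for all $y$. The constants $C$ below do not depend on $N$ or $g$.

Note that $e_\Lambda=\|g_{\ge\Lambda}(t_0-h)\|$. By Lemma \ref{L.smooth},
\begin{equation}\label{eq.lowpart}
|g_{<\Lambda}|\le M:=m+e_\Lambda\qquad\text{on }K\cap\{t\le t_0-2h\}.
\end{equation}
Write $g_{<\Lambda}=g_{<N}+g'+g''$. Here $g'$ and $g''$ collect the modes with $N\le k<\Lambda$, and with $|n|\ge\Lambda$ and $|n|<\Lambda$ respectively.

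\emph{Step 1: the part $g'$.} Let $N\le k<\Lambda$, and consider the points
\[
q=\Big(t_0-3h+\frac{A(x(y))}{2k+1},\ x(y),\ y\Big).
\]
The cubes $B(q,h/2)$ lie in $K\cap\{t\le t_0-2h\}$. As $y$ varies, $z_k(q)$ describes the circle of radius $e^{(2k+1)(t_0-3h)}$. Apply Lemma \ref{L.sep}(2) to $g_{<\Lambda}$ and to its conjugate, and use \eqref{eq.lowpart} and Cauchy's inequalities. Since $t_q\ge t_0-3h$, we get
\[
|c_{n,k}|\,e^{\lambda_{n,k}(t_0-3h)}\le N^{CN}M\qquad(N\le k<\Lambda,\ |n|\ge\Lambda).
\]
By Lemma \ref{L.smooth}, $|g'|\le N^{CN}M$ for $t\le t_0-4h$.

\emph{Step 2: the part $g''$.} By Step 1 and \eqref{eq.lowpart},
\[
|g_{<N}+g''|\le N^{CN}M\qquad\text{on }K\cap\{t\le t_0-4h\}.
\]
The operator $H=\prod_{j<N}H_j^+H_j^-$ annihilates $g_{<N}$. Lemma \ref{L.sep}(1), with $r=h$, gives $|Hg''(t_0-5h)|\le N^{CN}M$ on the square of centre $(x(0),0)$ and half-side $\delta/2$.

The function $Hg''(t_0-5h)$ is a sum of spherical harmonics of degree less than $2\Lambda$. It is therefore a trigonometric polynomial of degree less than $2\Lambda$ in each of $x$ and $y$. By \eqref{eq.remez}, used in each variable, it is bounded by $N^{CN}M$ on the whole sphere. By \eqref{eq.symbol}, $H$ multiplies each mode of $g''$ by a nonzero integer. Hence
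\[
\|g''(t_0-5h)\|\le\|Hg''(t_0-5h)\|\le N^{CN}M .
\]

\emph{Step 3: dissipation and iteration.} We have $g_{\ge N}=g'+g''+g_{\ge\Lambda}$, and $\|g_{\ge\Lambda}(t_0-5h)\|\le e_\Lambda$. All the eigenvalues in $g_{\ge N}$ exceed $N^2$. So
\[
e_N\le e^{-N^2h}\,\|g_{\ge N}(t_0-5h)\|\le e^{-N^{3/2}}N^{CN}(m+e_{36N}).
\]
For $N\ge N_0$, with $N_0$ independent of $g$, this yields $e_N\le\frac12(m+e_{36N})$. Since $g$ is a finite sum, $e_{36^jN}=0$ for large $j$. Iterating gives $e_N\le m$.
\end{proof}

\subsection{The low bands}

\begin{Prop}\label{P.obs}
Assume that there is a point $q_0\in Q\cap\{t<t_*\}$ with $|z_k(q_0)|<\rho_k$ for all $k$. Let $0<r_k<\rho_k$ for $k\in\NN$. Then there are $N\in\NN$, $C>0$ and a compact set $K\subset Q$ such that
\begin{equation}\label{eq.obs}
\sum_{k<N}\sum_{n\in\ZZ}|c_{n,k}|\,r_k^{|n|}+\|g_{\ge N}(0)\|\le C\|g\|_{L^2(K)}\qquad(g\in\cS).
\end{equation}
\end{Prop}

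\begin{proof}
By \eqref{eq.hypo}, it is enough to prove \eqref{eq.obs} with $m=\sup_K|g|$ on the right. The set $K$ will be the union of the finitely many compact subsets of $Q$ used below. All choices are independent of $g$.

\emph{Step 1: the bands $k\ge N$.} Choose a time $t_0$, later than that of $q_0$, at which $\omega(t_0)$ is complete. Proposition \ref{P.high} gives an integer $N$ such that $\|g_{\ge N}(0)\|\le m$, and $|g_{\ge N}|\le m$ on a fixed neighbourhood of $q_0$.

\emph{Step 2: the modes $k<N$, $|n|\ge\Lambda$.} For each $k<N$, choose a closed curve $\Gamma_k\subset D_k$ with nonzero index about $0$ and
\[
d_k:=\operatorname{dist}(0,\Gamma_k)>\max(r_k,|z_k(q_0)|).
\]
Every point of $\Gamma_k$ has the form $z_k(q)$, with $q\in Q\cap\{t<t_*\}$ not at a pole. Sliding $q$ along the curve \eqref{eq.curve}, we may assume that it is not on the equator either.

The maps $z_k$ are open and the $\Gamma_k$ are compact. So there are a regular compact set $K_1\subset Q\cap\{t<t_*\}$ and $r\in(0,1]$ such that, for each $k<N$, every point of $\Gamma_k$ equals $z_k(q)$ for some $q$ with $B(q,r)\subset K_1$.

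Now choose a second time at which the region is complete, later than all the times in $K_1$. Proposition \ref{P.high}, applied at that time, gives an integer $\Lambda\ge\max(N,2)$ such that $|g_{\ge\Lambda}|\le m$ on $K_1$. Hence $|g_{<\Lambda}|\le2m$ on $K_1$.

By Lemma \ref{L.sep}(2), $|F_k|\le Cm$ on $\Gamma_k$. The disc $\{|z|<d_k\}$ lies in a bounded component of $\CC\setminus\Gamma_k$, so the same bound holds there by the maximum principle. Cauchy's inequalities, for $g$ and for $\overline g$, give
\begin{equation}\label{eq.coeff}
|c_{n,k}|\le Cm\,d_k^{-|n|}\qquad(k<N,\ |n|\ge\Lambda).
\end{equation}

\emph{Step 3: the remaining modes.} Let $g^\flat$ collect the modes with $k<N$ and $|n|<\Lambda$. Take a small compact neighbourhood $K_2\subset Q$ of $q_0$, on which $|g_{\ge N}|\le m$ and $|z_k|<d_k$ for all $k<N$. By \eqref{eq.size} and \eqref{eq.coeff}, $|g-g^\flat|\le Cm$ on $K_2$. So $|g^\flat|\le Cm$ on $K_2$.

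The function $g^\flat$ belongs to a fixed finite-dimensional space of analytic functions on $\RR\times\Sp$. On that space $\sup_{K_2}|\cdot|$ is a norm, so the coefficients of $g^\flat$ are bounded by $Cm$. Together with Step 1, \eqref{eq.coeff} and $r_k<d_k$, this proves \eqref{eq.obs}.
\end{proof}

\section{Proof of Theorems \ref{T1}, \ref{T3} and \ref{T4}}\label{s.proof}

\subsection{Proof of the negative statements of Theorems \ref{T1} and \ref{T4}}

For a compact set $\Sigma\subset\CC$, let $\widehat\Sigma$ be the union of $\Sigma$ and of the bounded components of $\CC\setminus\Sigma$. We test controllability on the single datum
\[
f^\sharp=\sum_{k\ge0}\sum_{j\ge1}\frac{2^{-k}}j\,W_{-2^j,k}\ \in L^2(\Sp,\mu).
\]

\begin{Lem}\label{L.cauchy}
Let $\nu$ be a finite complex measure supported in a compact set $K\subset[0,T]\times\Sp$. Assume that $\int f^\sharp g(0)\,d\mu+\int g\,d\nu=0$ for all $g\in\cS$. Then, for every $k$, the set $\widehat{z_k(K)}$ contains the closed unit disc. In particular, this holds if $f^\sharp$ is null controllable from $K$.
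\end{Lem}

\begin{proof}
Fix $k$, and set
\[
\Phi(\zeta)=\sum_{n\ge0}\gamma_{n,k}\Big(\int_{\Sp}f^\sharp\,W_{n,k}\,d\mu\Big)\zeta^{-n-1}=2^{-k}\sum_{j\ge1}\frac{\gamma_{2^j,k}}j\,\zeta^{-2^j-1}.
\]
By \eqref{eq.gamma} and Hadamard's gap theorem, $\Phi$ is holomorphic in $\{|\zeta|>1\}$ and has the unit circle as a natural boundary.

Write $P_k(n,s)=\sum_{j\le k}\beta_j(s)\binom nj$, where the $\beta_j$ are polynomials. By the assumption and \eqref{eq.band}, for large $|\zeta|$,
\[
\Phi(\zeta)=-\sum_{j\le k}\int\frac{e^{k(k+1)t}\,\beta_j(x_3)\,z_k^{\,j}}{(\zeta-z_k)^{j+1}}\,d\nu .
\]
The right side is holomorphic in the connected open set $\CC\setminus\widehat{z_k(K)}$. If this set met the closed unit disc, it would contain a path from a point of large modulus to the unit circle. Following the path until it first reaches the circle, we would continue $\Phi$ across the circle, which is impossible.
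\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T1}]
Let $u$ steer $f^\sharp$ to zero and vanish outside a compact set $K\subset Q$. Let $f$ be the corresponding solution. The times at which $K_t$ is complete form a compact set, and all of them are smaller than $t_*$. If $t_*=0$, Theorem \ref{T2} gives $f^\sharp=0$, because $K_0=\emptyset$. Hence $t_*>0$.

\emph{Step 1: the support of the state just before $t_*$.} Let $Z$ be the component of the compact set $S=\Sp\setminus\omega(t_*)$ containing the poles. It misses $K_{t_*}$. Let $V$ be a connected open neighbourhood of $Z$ whose closure misses $K_{t_*}$. By Theorem \ref{T2}, $f(t')=0$ on $V$ for all $t'<t_*$ close enough to $t_*$.

In a compact metric space, a component is the intersection of the open and closed sets that contain it. So there is a set $S_0$, open and closed in $S$, with $Z\subset S_0\subset V$. Let $V'\subset V$ be an open neighbourhood of $S_0$ in $\Sp$ whose closure misses $S\setminus S_0$. Put
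\[
P=\Sp\setminus V',\qquad P_0=\partial P\cup(P\cap\cE).
\]
By construction, $\partial P\subset\omega(t_*)$. By \eqref{eq.E}, $P\cap\cE\subset\omega(t_*)$. Since $P_0$ is compact, we can fix $t'<t_*$ such that $\{t'\}\times P_0\subset Q$ and $f(t')$ is supported in $P$.

\emph{Step 2: the sets $D_k$.} The compact set
\[
\Sigma_k=z_k\big((K\cap\{t\le t'\})\cup(\{t'\}\times P_0)\big)
\]
is contained in $D_k$. The map $z_k(t',\cdot)$ is open on $\Sp\setminus\cE$. So the boundary of $z_k(\{t'\}\times P)$ lies in $z_k(\{t'\}\times P_0)$, and therefore $z_k(\{t'\}\times P)\subset\widehat{\Sigma_k}$.

By \eqref{eq.green} on $[0,t']$, Lemma \ref{L.cauchy} applies to
\[
\nu=\mathbf 1_{\{t<t'\}}\,u\,dt\,d\mu-\delta_{t=t'}\otimes f(t')\,d\mu .
\]
Since $z_k$ maps the support of $\nu$ into $\widehat{\Sigma_k}$, the set $\widehat{\Sigma_k}$ contains the closed unit disc.

Take a fine square grid, and the union of its closed squares that meet $\widehat{\Sigma_k}$. The oriented boundary of this union is a finite sum of closed polygons, of total index $1$ about $0$. It misses $\widehat{\Sigma_k}$. It is also close to $\partial\widehat{\Sigma_k}\subset\Sigma_k$, so it lies in the open set $D_k$. One of the polygons has nonzero index, and so $\rho_k>1$.
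\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T4}]
Let $u$ steer $f_0$ to zero and vanish outside a nonempty compact set $K\subset Q$. By \eqref{eq.moment} and \eqref{eq.size}, $r_k(f_0)\le\max_K|z_k|$. This maximum is smaller than $\sup_Q|z_k|$, because $z_k(Q)$ is open.
\end{proof}

\subsection{Proof of the positive statements of Theorems \ref{T1} and \ref{T4}}

\begin{Prop}\label{P.pos}
Assume that there is a point $q_0\in Q\cap\{t<t_*\}$ with $|z_k(q_0)|<\rho_k$ for all $k$. Then every $f_0\in L^2(\Sp,\mu)$ such that $r_k(f_0)<\rho_k$ for all $k$ is null controllable from inside $Q$.
\end{Prop}

\begin{proof}
Choose $r_k\in(r_k(f_0),\rho_k)$, and let $N$ and $K$ be given by Proposition \ref{P.obs}. For $k<N$ we have $|\int f_0W_{n,k}\,d\mu|\le Cr_k^{|n|}$. So
\[
\Big|\int_{\Sp}f_0\,g(0)\,d\mu\Big|\le C\sum_{k<N}\sum_{n\in\ZZ}|c_{n,k}|\,r_k^{|n|}+\|f_0\|\,\|g_{\ge N}(0)\|\le C'\|g\|_{L^2(K)} .
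\]
This is \eqref{eq.dual}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{T1}]
Assume that $\rho_k>1$ for all $k$. Then $t_*>0$, so $\omega(t_0)$ is complete for some $t_0$. By \eqref{eq.rholarge}, there is $\varepsilon\in(0,t_0)$ such that $\rho_k>e^{(2k+1)\varepsilon}$ for all $k$. By assumption, $Q$ contains a point $q_0$ of time less than $\varepsilon$, and then $|z_k(q_0)|<\rho_k$ for all $k$. Since $r_k(f_0)\le1$ for every $f_0\in L^2$, Proposition \ref{P.pos} applies to all data.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{T4}]
Every nonempty slice of $Q$ is complete, so $Q\subset\{t<t_*\}$. The set $D_k=z_k(Q)$ is open and rotation-invariant. Hence $\rho_k=\sup_Q|z_k|$, and this supremum is not attained. Proposition \ref{P.pos} applies with any $q_0\in Q$. For fixed crowns, $\sup_Q|z_k|=e^{(2k+1)T}\cos a$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

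For $k\in\NN$ and an angle $y_0$, consider the spiral
\[
\zeta_{y_0}(\sigma)=\exp\Big(\sigma+i\Big(y_0+\frac{c\,\sigma}{2k+1}\Big)\Big),\qquad\sigma\ge0,
\]
which joins the unit circle to infinity. By \eqref{eq.zk}, $z_k(t,x,y+ct)=\zeta_{y_0}(\sigma)$ if and only if
\begin{equation}\label{eq.spiral}
A(x)=(2k+1)t-\sigma\qquad\text{and}\qquad y\equiv y_0-\frac{cA(x)}{2k+1}\pmod{2\pi}.
\end{equation}
Let $m_k(y_0)$ be the infimum in \eqref{eq.Tk}, for $O=\omega$. Since $\omega$ is open, $m_k$ is upper semicontinuous with values in $[0,+\infty]$. It therefore attains its supremum, which is $(2k+1)T_k(\omega,c)$.

\emph{Part 1.} If $\omega$ is not complete, then $t_*=0$ and all the $\rho_k$ vanish. If $\omega$ is complete, then $t_*=T$. In both cases Theorem \ref{T1} applies. It remains to show, for complete $\omega$, that $\rho_k>1$ if and only if $T>T_k(\omega,c)$.

Suppose that $T>T_k(\omega,c)$. For each $y_0$ there is $(x,y)\in\omega$ satisfying the second condition in \eqref{eq.spiral}, with $A(x)<(2k+1)T$. Since $\omega$ is open, we may take $x\ne0$. With $t=A(x)/(2k+1)\in(0,T)$ we get $e^{iy_0}\in D_k$. So the open set $D_k$ contains the unit circle, and $\rho_k>1$.

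Suppose that $T\le T_k(\omega,c)$, and choose $y_0$ with $m_k(y_0)\ge(2k+1)T$. By \eqref{eq.spiral}, the spiral $\zeta_{y_0}$ misses $D_k$. A closed curve in $D_k\cap\{|z|>1\}$ then has index zero about $0$. So $\rho_k\le1$.

Finally, let $\omega$ be complete. As in \eqref{eq.boxes}, there are $\delta_0>0$ and a function $x(\cdot)$ with finitely many values such that $(x(y_0),y)\in\omega$ whenever $|y-y_0|\le\delta_0$. For large $k$ this gives $m_k(y_0)\le\max_yA(x(y))$ for all $y_0$. Hence $T_k(\omega,c)\to0$.

\emph{Part 2.} Let $K=\overline Q$. Its slices are the rotated copies of $\overline\omega$. If $\overline\omega$ is not complete, Theorem \ref{T2} shows that null controllable data vanish near the poles. If $T<T_k(\overline\omega,c)$, then \eqref{eq.spiral} shows that some spiral $\zeta_{y_0}$ misses $z_k(K)$. Thus $e^{iy_0}\notin\widehat{z_k(K)}$, and $f^\sharp$ is not null controllable from $K$, by Lemma \ref{L.cauchy}.

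\emph{Part 3.} The slit cap is complete, because $y+\theta A(x)$ takes all values modulo $2\pi$ along each meridian. On the curve $y=y_0-cA(x)/(2k+1)$ we have
\[
y+\theta A(x)=y_0+\theta_kA(x),\qquad\theta_k=\theta-\frac c{2k+1}.
\]
If $\theta_k=0$, the curve with $y_0=0$ never meets $\overline\omega$, so $T_k(\omega,c)=T_k(\overline\omega,c)=+\infty$.

If $\theta_k\ne0$, follow the curve northwards from $x=a$. It leaves the slit after $A$ has increased by at most $2\delta/|\theta_k|$. This value is the supremum over $y_0$, both for the open slit and for the closed one. Therefore
\[
T_k(\omega,c)=T_k(\overline\omega,c)=\frac1{2k+1}\Big(A(a)+\frac{2\delta}{|\theta_k|}\Big)=\frac{A(a)}{2k+1}+\frac{2\delta}{|c-(2k+1)\theta|}.
\]
Parts 1 and 2 now give \eqref{eq.slit}. \qed

\begin{thebibliography}{99}

\bibitem{BCG} K. Beauchard, P. Cannarsa and R. Guglielmi, Null controllability of Grushin-type operators in dimension two, \emph{J. Eur. Math. Soc.} 16 (2014), 67--101.

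\bibitem{BDE} K. Beauchard, J. Dard\'e and S. Ervedoza, Minimal time issues for the observability of Grushin-type equations, \emph{Ann. Inst. Fourier} 70 (2020), 247--312.

\bibitem{BEP} K. Beauchard, M. Egidi and K. Pravda-Starov, Geometric conditions for the null-controllability of hypoelliptic quadratic parabolic equations with moving control supports, arXiv:1908.10603.

\bibitem{BMM} K. Beauchard, L. Miller and M. Morancey, 2D Grushin-type equations: minimal time and null controllable data, \emph{J. Differential Equations} 259 (2015), 5813--5845.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BHT} V. Boulard, A. Hayat and E. Tr\'elat, Minimal time for heat observability on almost-Riemannian surfaces, arXiv:2610.16568.

\bibitem{CRZ} F. W. Chaves-Silva, L. Rosier and E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, \emph{J. Math. Pures Appl.} 101 (2014), 198--222.

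\bibitem{DKR} J. Dard\'e, A. Koenig and J. Royer, Null-controllability properties of the generalized two-dimensional Baouendi--Grushin equation with non-rectangular control sets, \emph{Ann. H. Lebesgue} 6 (2023), 1479--1522.

\bibitem{DK} M. Duprez and A. Koenig, Control of the Grushin equation: non-rectangular control region and minimal time, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 3.

\bibitem{Eidelman} S. D. Eidelman, \emph{Parabolic Systems}, North-Holland, 1969.

\bibitem{Friedman} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{HK} A. Hartmann and A. Koenig, Control of the half-heat equation, arXiv:2502.15532.

\bibitem{H67} L. H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967), 147--171.

\bibitem{H83} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

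\bibitem{Koenig} A. Koenig, Non-null-controllability of the Grushin operator in 2D, \emph{C. R. Math. Acad. Sci. Paris} 355 (2017), 1215--1235.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Szego} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Tamekue} C. Tamekue, Null controllability of the parabolic spherical Grushin equation, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022), article 70; arXiv:2101.11447.

\bibitem{Vanlaere} R. Vanlaere, Non null-controllability properties of the Grushin-like heat equation on 2D-manifolds, arXiv:2503.00997.

\end{thebibliography}

\end{document}
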